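# Fair Multi-Objective Optimization over Valued Constraint Languages: Cuts, Approximation Schemes, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

MAX-MIN optimization with a fixed number of additive objectives is studied for all finite valued constraint languages over finite domains. Hard constraints are allowed, and values are either all rewards or all costs. The languages admitting a polynomial-time approximation scheme for every fixed number of objectives are characterized, assuming that NP has no randomized subexponential-time algorithms: once the language is reduced to its core and equipped with constants, satisfiability must be tractable and minimum $s$–$t$ cut must not be expressible. The latter condition is decidable. For reward languages that allow arbitrary weights on single variable assignments, the same criterion separates pseudo-polynomial LEXMAX-MIN optimization from strong NP-hardness. For general languages, such a separation is shown to be impossible under the Exponential Time Hypothesis.

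## 1 Introduction

When several agents evaluate the solutions of one constraint problem, maximizing their total satisfaction may leave some of them with nothing. Greco and Scarcello [2013] studied two fair alternatives: maximizing the smallest value (MAX-MIN), and its lexicographic refinement (LEXMAX-MIN). They obtained tractable classes by restricting how constraints and objectives overlap. They also showed that two objectives over independent binary choices already make exact optimization weakly NP-hard. If the overlaps are unrestricted, the natural goal is therefore a polynomial-time approximation scheme (PTAS), and the question is which *kinds* of constraints and valuations permit one.

**Example 1.1.** Two agents with additive preferences share some resources. Each resource goes to one agent or is split in halves. In a first scenario, certain pairs of resources cannot both be split. In a second scenario, the constraints instead say that the first agent's share of one resource must not exceed her share of another.

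The total value can be maximized in polynomial time in both scenarios. We shall see that fairness separates them. The first has a PTAS, although its constraints encode independent sets in arbitrary graphs. The second has none, under the assumption stated below. ◁

For one objective, the tractable languages are completely known [Thapper and Živný, 2016; Kozik and Ochremiak, 2015; Kolmogorov *et al.*, 2017; Bulatov, 2017; Zhuk, 2020]. For several objectives, the results we are aware of concern special cases or different guarantees. Minimum $s$–$t$ cut is strongly NP-hard with two objectives [Papadimitriou and Yannakakis, 2000; Aissi *et al.*, 2008]. Without hard constraints, simultaneous Max-CSPs have constant-factor approximations [Bhangale *et al.*, 2015]. The closest classification is that of Bulatov and Marx [2010], for hard constraints together with exact global cardinality requirements. This paper classifies the existence of approximation schemes for all finite reward languages and all finite cost languages. More precisely:

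► We show that, besides hard satisfiability, minimum cut is the *only* obstacle. If the core of a language, with constants, has tractable satisfiability and cannot express a cut, then there is a PTAS for every fixed number of objectives. Otherwise, for some fixed number, the problem is strongly NP-hard and has no PTAS unless NP has randomized subexponential-time algorithms.

► We derive the algorithm from a locality theorem for languages without cuts. Among suitable representative values of a variable, the best choice depends only on the constraints that lose a feasible tuple *whatever* value is chosen. Each constraint can lose tuples only a constant number of times, and this bounds the depth of the search.

► We study exact solutions. If arbitrary non-negative weights can be placed on single variable assignments, as in the additive model of Greco and Scarcello, our criterion separates pseudo-polynomial time from strong NP-hardness. In general it does not: with weights written in unary, the first scenario of Example 1.1 is neither polynomial nor NP-hard under the Exponential Time Hypothesis (ETH).

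## 2 Formal Framework

**Valued Constraints** (see, e.g., [Cohen *et al.*, 2006]). Let $U$ be a finite set of constants. A *language* $\Gamma$ is a finite set of functions $f:U^{r_f}\to\mathbb Z\cup\{-\infty\}$. A tuple is *feasible* for $f$ if its value is finite. An ordinary relation is a function whose only finite value is $0$. We call $\Gamma$ a *cost language* if all finite values are non-positive, and a *reward language* if they are non-negative and not all zero. We write $r$ for the largest arity, put $q=|U|^r$, and let $M\ge1$ bound the absolute values of the finite entries. The language is always fixed, and hidden constants may depend on it.

An *instance* $\Phi$ consists of a set of variables and a list $T$ of atoms $t=f_t(Y_t)$, where $f_t\in\Gamma$ and $Y_t$ is a tuple of variables. A substitution $\theta$ is a *solution* if every $u_t(\theta)=f_t(\theta(Y_t))$ is finite. The vector $u(\theta)\in\mathbb Z^T$ is its *profile*. Deciding whether a solution exists is the problem CSP$(\Gamma)$.

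**Fair Optimization.** A *valuation* is a vector $w\in\mathbb Q_{\ge0}^T$, and it gives $\theta$ the value $w\cdot u(\theta)$. An atom of weight zero still acts as a hard constraint.

**Definition 2.1.** The problem MAX-MIN$(\Gamma,h)$ receives an instance $\Phi$ and valuations $w_1,\dots,w_h$. It asks for a solution attaining
$$\mathrm{opt}=\max_\theta\ \min_j\ w_j\cdot u(\theta),$$
where $\mathrm{opt}=-\infty$ if there is no solution. The problem LEXMAX-MIN$(\Gamma,h)$ asks for a solution whose non-decreasingly sorted vector of values is lexicographically largest. □

For each fixed $\varepsilon>0$, a PTAS runs in polynomial time and either correctly reports unsatisfiability or returns a solution of value at least $\mathrm{opt}-\varepsilon|\mathrm{opt}|$. For cost languages, this is the usual approximation of the largest cost.

**Example 2.2.** In Example 1.1, let $U=\{0,1,2\}$ count the halves given to the first agent. Both scenarios use the unary functions $x$ and $2-x$. The language $\Gamma_{\rm split}$ also contains the relation $U^2\setminus\{(1,1)\}$, while $\Gamma_\le$ contains the relation $x\le y$. ◁

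**Cores and Expressibility.** An *endomorphism* is a map $\sigma:U\to U$ such that $f(\sigma(a))\ge f(a)$ for all $f\in\Gamma$ and all tuples $a$. Fix one with the smallest image. The restriction of $\Gamma$ to this image is the *core*. Applying $\sigma$ to a solution lowers no coordinate of its profile, so passing to the core preserves all optima. By minimality, every endomorphism of the core is a permutation. Since it has finite order, it preserves every function exactly.

A language is *pointed* if it contains the equality relation and all the relations $x=c$, for $c\in U$. Atoms of the latter kind are *pins*. We denote by $\Gamma^*$ the core of $\Gamma$ with these relations added.

A function $g:U^\ell\to\mathbb Q\cup\{-\infty\}$ is *expressible* if there are an instance $\Phi$, a valuation $w$, a tuple $X$ of variables, and a rational $c$ such that
$$g(a)=c+\max\{w\cdot u(\theta)\mid \theta\text{ solves }\Phi,\ \theta(X)=a\}.$$
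Over a pointed language, expressible functions are closed under sums, non-negative rational scaling (with $0\cdot(-\infty)=-\infty$), adding rationals, fixing arguments, and maximizing over arguments.

**Complexity Setting.** A problem is *strongly* NP-hard if it is NP-hard with integer weights written in unary. To exclude a PTAS, we use the following consequence of the randomized ETH:
$$\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{n^\delta}).\tag{H}$$

## 3 Cuts and the Dichotomy

### 3.1 The Criterion

Minimum $s$–$t$ cut amounts to maximizing a non-negative combination of the Boolean functions $[x=0]$, $[x=1]$, and $[x=y]$. Here brackets denote $0/1$ indicators. Our criterion asks whether a language can imitate these three functions.

**Definition 3.1.** A pointed language *expresses a cut* if there are $\ell\le r$, a map $\pi:U^\ell\to\{0,1\}$, tuples $a_0,a_1$ with $\pi(a_i)=i$, and expressible functions $g_0,g_1,g_=$ such that
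$$g_0(x)\le[\pi(x)=0],\qquad g_1(x)\le[\pi(x)=1],\qquad g_=(x,y)\le[\pi(x)=\pi(y)]$$
for all $x,y\in U^\ell$, with equality whenever the arguments lie in $\{a_0,a_1\}$. Otherwise the language is *cut-free*. □

**Example 3.2.** Both languages of Example 2.2 are their own cores. Over $\Gamma_\le^*$ we can express $-|x-y|=\max_{z\ge x,y}(x+y-2z)$. Thus $1-x$, $1-|x-1|$, and $1-|x-y|$ form a cut, with $a_0=0$, $a_1=1$, and $\pi(x)=\min(x,1)$.

Over $\Gamma_{\rm split}^*$, first identify the variables linked by equalities. Each unpinned auxiliary variable contributes a linear function, which is maximized at $0$ or $2$, and these values violate no constraint. Hence every expressible function is affine on its feasible tuples. No such function can serve as $g_=$, so $\Gamma_{\rm split}^*$ is cut-free. ◁

Our main result is the following.

**Theorem 3.3.** *Let $\Gamma$ be a reward language or a cost language.*

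1. *If $\mathrm{CSP}(\Gamma^*)$ is in* P *and $\Gamma^*$ is cut-free, then* MAX-MIN$(\Gamma,h)$ *has a PTAS for every fixed $h$.*
2. *Otherwise, there is an $h$ such that* MAX-MIN$(\Gamma,h)$ *is strongly* NP*-hard and, assuming* (H)*, has no PTAS. If $\Gamma$ contains all the relations $x=c$, then $h=2$ suffices.*

Part 2 is proved in Section 3.2, and part 1 in Section 4. We use the theorem of Bulatov [2017] and Zhuk [2020] that CSP$(\Gamma^*)$ is either in P or NP-complete. Their criterion is decidable, and so is ours.

**Proposition 3.4.** *It is decidable whether a pointed language expresses a cut.*

*Proof.* There are finitely many choices of $\ell,\pi,a_0,a_1$, and the three functions can be sought separately. Suppose one of them is expressed by $\Phi,w,X,c$. For each of the at most four argument tuples where equality is required, choose a solution attaining the maximum. Identify any two variables that have equal values in each chosen solution, and merge repeated atoms by adding their weights. The expressed function can only decrease, and it keeps the required values. So $|U|^4$ variables suffice. For each of the finitely many choices of $\Phi$, $X$, and the solutions, the requirements are linear inequalities in $w$ and $c$. □

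### 3.2 Bad News from Cuts

Let $E$ be a non-empty list of $d$-tuples over $\{1,\dots,n\}$, with $n$ even. For $x\in\{0,1\}^n$, let $\mathrm{dens}(x)$ be the fraction of tuples whose entries all lie in $\{i\mid x_i=1\}$. Let $\mathrm{dens}^*(E)$ be its maximum over the vectors with $n/2$ ones. Call $E$ *regular* if each position of a random tuple is uniformly distributed. We use the quasi-random PCP theorem in the following form.

**Theorem 3.5** ([Khot, 2006]). *For every $\delta>0$, there are constants $d$ and $\alpha>\beta$ and a randomized algorithm with the following property. Given a SAT formula of size $s$, it produces a regular list $E$ of $d$-tuples in time $2^{O(s^\delta)}$. With probability at least $2/3$, we have $\mathrm{dens}^*(E)\ge\alpha$ if the formula is satisfiable, and $\mathrm{dens}^*(E)\le\beta$ if it is not.*

A cut lets us express the density, and two opposing valuations enforce the balance.

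**Lemma 3.6.** *Suppose a pointed reward or cost language expresses a cut. Let $\Lambda\ge1$ be an integer such that every element occurs in at most a fraction $\Lambda/n$ of the tuples of $E$. In polynomial time, one can build an instance with two valuations and a number $C$ such that*
$$\mathrm{opt}=C+\mathrm{dens}^*(E),\qquad 2\le|C|=O(d+\Lambda).$$
*The number $C$ is positive for rewards and negative for costs. The weights and their common denominator are polynomially bounded in $n,d,|E|,\Lambda$.*

*Proof.* Take Boolean variables $x_1,\dots,x_n$ and $z_S$, for $S\in E$, and put
$$G_\pm=\frac1{|E|}\sum_{S\in E}\Big(z_S-\sum_{i\in S}z_S(1-x_i)\Big)\ \pm\ \Lambda\Big(\frac1n\sum_ix_i-\frac12\Big).$$
Maximizing $\min(G_+,G_-)$ over $z$ gives $\mathrm{dens}(x)-\Lambda\,|\frac1n\sum_ix_i-\frac12|$. Flipping a bit changes the density by at most $\Lambda/n$. Hence the overall maximum is $\mathrm{dens}^*(E)$.

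We have $-x=[x=0]-1$ and
$$-z(1-x)=\tfrac12\big([z=x]+[z=0]+[x=1]-2\big).$$
So each $G_\pm$ is a constant plus a non-negative combination of the three cut functions. Both the constant and the total coefficient are $O(d+\Lambda)$ in absolute value.

Replace each Boolean variable by $\ell$ variables. Replace each occurrence of a cut function by a fresh copy of the instance expressing $g_0$, $g_1$, or $g_=$, weighted accordingly. We obtain valuations $w_\pm$ and offsets $|C_\pm|=O(d+\Lambda)$ such that every solution satisfies
$$w_\pm\cdot u(\theta)\le G_\pm(\pi(\theta))+C_\pm.$$
Every Boolean assignment, encoded by $a_0$ and $a_1$, extends to a solution attaining both equalities.

Some function of the language has a finite non-zero value, because $g_1(a_0)\ne g_1(a_1)$. Add an atom on fresh variables pinned to such a tuple. By choosing its two weights, we can move both offsets to a common $C$ of the required sign and size. □

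To remove pins, we adapt the standard argument for cores [Bulatov *et al.*, 2005]. Additional valuations make sure that a copy of the domain is mapped by an endomorphism.

**Lemma 3.7.** *Let $\tau>0$ if $\Gamma$ is a reward language, and $\tau<0$ if it is a cost language. An instance over $\Gamma^*$ can be transformed in polynomial time into one over $\Gamma$ with a constant number of additional valuations, or else recognized as unsatisfiable. For all $0\le\varepsilon<1/M$, the new optimum $\mathrm{opt}'$ satisfies*
$$\mathrm{opt}\ge\tau\ \Rightarrow\ \mathrm{opt}'\ge\tau,\qquad\quad \mathrm{opt}'\ge\tau-\varepsilon|\tau|\ \Rightarrow\ \mathrm{opt}\ge\tau-\varepsilon|\tau|.$$

*Proof.* We may work over the core. Eliminate equalities by identifying variables. If a variable now has two different pins, the instance is unsatisfiable. Otherwise, add a variable $X_c$ for each constant $c$, identify with it all variables pinned to $c$, and delete the pins.

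For every $f$ and every feasible tuple $a=(c_1,\dots,c_{r_f})$, add the atom $f(X_{c_1},\dots,X_{c_{r_f}})$. If $f(a)\ne0$, add a valuation with weight $\tau/f(a)$ on this atom alone. If $f(a)=0$ and $\Gamma$ is a cost language, do the same with weight $2|\tau|$.

Setting $X_c=c$ proves the first implication. For the second, let $\theta$ have value at least $\tau-\varepsilon|\tau|$. By integrality and $\varepsilon<1/M$, the atom added for $f$ and $a$ has value at least $f(a)$. Thus $\sigma(c)=\theta(X_c)$ is an endomorphism of the core. The substitution $\sigma^{-1}\circ\theta$ has the same profile as $\theta$ and respects the pins. □

*Proof of Theorem 3.3(2).* Suppose CSP$(\Gamma^*)$ is NP-complete. Apply Lemma 3.7 with $\tau=\pm1$ and no initial valuations, reading opt as $+\infty$ on satisfiable instances. This gives an NP-hard constant gap with bounded weights.

Otherwise, $\Gamma^*$ expresses a cut. For the edge list of a graph, $\mathrm{dens}^*$ determines whether there is a clique on half of the vertices. Lemmas 3.6 and 3.7, with $\Lambda=n$, therefore give strong NP-hardness.

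For the lists of Theorem 3.5, take $\Lambda=d$, $\tau=C+\alpha$, and a constant $\varepsilon<1/M$ with $\varepsilon|\tau|<\alpha-\beta$. A PTAS would distinguish the two cases in time $2^{O(s^\delta)}$, for every $\delta>0$. This contradicts (H).

Finally, if $\Gamma$ contains all the relations $x=c$, it is its own core. Only equalities must then be eliminated, and no additional valuations are needed. □

No bound on $h$ in part 2 works for all languages.

**Proposition 3.8.** *For every $h\ge1$, there is a reward language that has a PTAS with $h$ valuations, but for which deciding $\mathrm{opt}>0$ with $h+1$ valuations is* NP*-hard.*

*Proof.* Let $U$ consist of the numbers $1,\dots,h+1$ and three colors. For $1\le i\le h+1$, let $f_i$ be $0$ on $i$, $2$ on the other numbers, and $1$ on the colors. Let the relation $R$ hold on any two numbers and on any two distinct colors.

Consider $h$ valuations and one variable. Each valuation gives more than half of its unary weight on this variable to at most one $f_i$. So some number $i$ is at least as good as a color for all of them. Colors, and hence $R$, can thus be discarded. The remaining language is unary. It is cut-free as in Example 3.2, so Theorem 3.3(1) applies.

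With $h+1$ valuations, impose $R$ on the edges of a connected graph and use the valuations $f_1(x),\dots,f_{h+1}(x)$ for one vertex $x$. Then $\mathrm{opt}>0$ exactly when the graph is 3-colorable. □

## 4 Islands of Approximability

In Sections 4.1 and 4.2, the language $\Gamma$ is pointed and cut-free.

### 4.1 Locality in Cut-Free Languages

Let $\Phi$ be a satisfiable instance and $X$ a tuple of variables. We write $\Phi[X]$ for the set of values $\theta(X)$ over all solutions. For $a\in\Phi[X]$, the instance $\Phi_{X=a}$ is obtained by pinning $X$ to $a$. The added pins have value zero and are omitted from profiles.

**Definition 4.1.** An atom $t$ is *narrowed* by $X$ if $\Phi_{X=a}[Y_t]\subsetneq\Phi[Y_t]$ for every $a\in\Phi[X]$. The set of these atoms is denoted by $N(X)$. □

The absence of cuts enters through the next lemma. It turns a dependence among *optimal* solutions into a statement about *all* solutions.

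**Lemma 4.2.** *Let $z$ be a valuation and $t$ an atom with $z_t>0$. Suppose that, over the $z$-optimal solutions, $u_t(\theta)$ is determined by $\theta(X)$ and is not constant. Then $t\in N(X)$.*

*Proof.* Suppose $t\notin N(X)$. We construct a cut. Write $f=f_t$ and $Y=Y_t$, and let $\mathrm{loss}(\theta)$ be the optimal value of $z$ minus $z\cdot u(\theta)$. With $\min\emptyset=\infty$, define
$$\rho(y)=\min\{\mathrm{loss}(\theta)\mid\theta(Y)=y\},$$
$$\psi(y,y')=\min\{\mathrm{loss}(\theta)+\mathrm{loss}(\theta')\mid\theta(Y)=y,\ \theta'(Y)=y',\ \theta(X)=\theta'(X)\}.$$
The function $-\rho$ is expressible. So is $-\psi$, by joining two copies of $\Phi$ at $X$. Let $O=\{y\mid\rho(y)=0\}$. Setting the weight of $t$ to zero and rescaling gives an expressible function $\bar f$ that equals $-\rho/z_t-f$ on $\Phi[Y]$. In particular, $\bar f=-f$ on $O$.

The function $\psi$ is symmetric and non-negative. For $y,y'\in O$, we have $\psi(y,y)=0$, and the hypothesis gives $\psi(y,y')>0$ whenever $f(y)\ne f(y')$. Moreover, $\psi(y,y')$ is finite: since $t\notin N(X)$, some value of $X$ is compatible with every tuple of $\Phi[Y]$.

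Among the pairs $a_0,a_1\in O$ with $f(a_0)<f(a_1)$, choose one minimizing $\delta=\psi(a_0,a_1)$. For a large integer $L$, put
$$\rho'(y)=L\rho(y)+\psi(a_0,y)+\psi(y,a_1)-\delta.$$
Then $-\rho'$ is expressible, and $\rho'>0$ outside $O$. For $y\in O$, the value $f(y)$ differs from at least one of $f(a_0),f(a_1)$. By the choice of $\delta$, we get $\rho'(y)\ge0$, with strict inequality if it differs from both. Thus the zero set $Z$ of $\rho'$ contains $a_0$ and $a_1$, lies in $O$, and carries only these two values of $f$.

Let $\pi(y)=[f(y)=f(a_1)]$. The expressible functions
$$\frac{f(a_1)+\bar f}{f(a_1)-f(a_0)},\qquad\frac{f-f(a_0)}{f(a_1)-f(a_0)},\qquad1-\frac\psi\delta$$
satisfy Definition 3.1 for arguments in $Z$. Subtract a large multiple of $\rho'$ at each argument. This changes nothing on $Z$, and makes the functions negative whenever an argument is outside $Z$. We have expressed a cut, a contradiction. □

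We now choose representative values. For a non-empty $A\subseteq U^\ell$, let $K(A)$ be the set of expressible functions whose feasible set is exactly $A$, viewed as vectors in $\mathbb Q^A$. This set is non-empty when $A=\Phi[X]$. Let $K^\circ(A)$ be the relative interior of the real cone that it generates. Every rational point of that cone belongs to $K(A)$, since it is a non-negative combination of linearly independent rational generators. Define
$$B(A)=\{a\in A\mid a\text{ maximizes some }\kappa\in K^\circ(A)\}.$$
This set depends only on $A$ and $\Gamma$.

For real $w\ge0$, let $H_a(w)$ be the maximum of $w\cdot u(\theta)$ over the solutions of $\Phi_{X=a}$. Let $w^N$ be $w$ with the coordinates outside $N$ set to zero.

**Theorem 4.3 (Locality).** *Let $A=\Phi[X]$, $B=B(A)$, and $N=N(X)$. For every real $w\ge0$:*

*(i) $\max_{a\in A}H_a(w)=\max_{a\in B}H_a(w)$;*

*(ii) $H_a(w)-H_b(w)=H_a(w^N)-H_b(w^N)$ for all $a,b\in B$.*

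*Proof.* For rational $w$, the vector $H(w)=(H_a(w))_{a\in A}$ lies in $K(A)$. If $\kappa\in K^\circ(A)$ and $\delta>0$, then $H(w)+\delta\kappa$ lies in $K^\circ(A)$, so it is maximized in $B$. Letting $\delta\to0$ proves (i) for rational $w$, and continuity gives the general case.

For (ii), consider for each $a\in B$ the set of those $\kappa\in K^\circ(A)$ that $a$ maximizes. These finitely many sets are non-empty and relatively closed, and they cover the connected set $K^\circ(A)$. Their intersection graph is therefore connected. So it suffices to treat values $a,b$ that maximize a common $\kappa\in K^\circ(A)$. The condition that both are maximizers defines a rational polyhedron in the span of $K(A)$, so $\kappa$ can be taken rational.

Let $w$ be rational, strictly positive, and *generic*, meaning that it gives different values to different profiles. For each $c\in A$, all $w$-optimal solutions of $\Phi_{X=c}$ then have the same profile $u^c$. This profile is the gradient of $H_c$ at $w$.

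For a small rational $\delta>0$, the vector $\kappa-\delta H(w)$ belongs to $K(A)$. Attach at $X$ an instance expressing it, and give $\Phi$ the weights $\delta w$. Every solution of $\Phi$ extends to the enlarged instance, so $X$ narrows the same atoms of $\Phi$ as before.

In the enlarged instance, the best value subject to $X=c$ is $\kappa(c)$, up to a common constant. Hence both $a$ and $b$ occur in optimal solutions. Any optimal solution with $X=c$ has profile $u^c$ on $\Phi$. By Lemma 4.2, $u^a_t\ne u^b_t$ implies $t\in N$.

Thus the gradient of $H_a-H_b$ vanishes outside $N$ at every generic positive rational point. This function is continuous and piecewise linear, so it does not depend on the coordinates outside $N$. □

A first consequence is an algorithm for one valuation.

**Corollary 4.4.** *If $\mathrm{CSP}(\Gamma)$ is in* P*, then a single valuation can be maximized in polynomial time.*

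*Proof.* The finitely many sets $B(A)$ with $A\subseteq U$ are built into the algorithm. The sets $\Phi[x]$, $\Phi[Y_t]$, and $N(x)$ can be computed by satisfiability tests.

Define the *level* of $(\Phi,w)$ as the largest $|\Phi[Y_t]|$ with $w_t>0$, or zero if $w=0$. At level at most one, any solution is optimal. Otherwise, process the variables in turn. For a variable $x$, compute $H_a(w^{N(x)})$ recursively for each $a\in B(\Phi[x])$, and pin $x$ to a best such value. By Theorem 4.3, this preserves the optimum of $w$.

Pins never increase the level, and each recursive call has a smaller level by Definition 4.1. With $n$ variables, there are $O((n|U|)^q)$ calls. □

A second consequence is a lottery that is good for all atoms at once. Let $\mu_t(\Phi)=\max_\theta u_t(\theta)$ and $\gamma=|U|^{-q}$.

**Corollary 4.5.** *There is a distribution over the solutions of $\Phi$ under which each atom $t$ attains $\mu_t(\Phi)$ with probability at least $\gamma$.*

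*Proof.* Pin the variables in turn, choosing for $x$ a uniformly random value in $B(\Psi[x])$, where $\Psi$ is the current instance. Apply Theorem 4.3 to the unit vector of $t$. If $x$ does not narrow $t$, every choice preserves $\mu_t$. If it does, at least one choice preserves $\mu_t$, and every choice decreases $|\Psi[Y_t]|$. By induction on the number of remaining variables, $\mu_t(\Psi)$ is preserved to the end with probability at least $|U|^{1-|\Psi[Y_t]|}$. □

The last consequence concerns the polyhedron
$$\mathcal P(\Phi)=\mathrm{conv}\{u(\theta)\mid\theta\text{ solves }\Phi\}-\mathbb R_{\ge0}^T.$$
Its vertices are profiles. A vector *exposes* a face if that face is exactly its set of maximizers. Every vector exposing a bounded face is strictly positive.

**Lemma 4.6.** *Let $Q$ be a bounded face of $\mathcal P(\Phi)$. Suppose that $\theta(X)$ determines $u(\theta)$ among the solutions with profile in $Q$, and let $N=N(X)$.*

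*(a) All points of $Q$ agree outside $N$.*

*(b) Suppose $\Gamma$ is a cost language and every point of $Q$ maximizes $w\ge0$ over $\mathcal P(\Phi)$. Then, for all $p,p'\in Q$ and every solution $\theta^*$,*
$$\sum_tw_t\,|p_t-p'_t|\ \le\ 2\sum_{t\in N}w_t\,|u_t(\theta^*)|.$$

*Proof.* By convexity, it suffices to consider two vertices $v,v'$ of $Q$. We may also assume that $w$ exposes $Q$. In (b), the general case follows by adding a vanishing multiple of an exposing vector.

Apply Theorem 4.3(i) to a vector exposing $v$. It gives a solution with profile $v$ whose value $a$ on $X$ lies in $B=B(\Phi[X])$. All $w$-optimal solutions of $\Phi_{X=a}$ have their profile in $Q$, and hence equal to $v$. So $H_a$ is linear near $w$, with gradient $v$. Choose $b\in B$ for $v'$ in the same way. Near $w$, the gradient of $H_a-H_b$ is $v-v'$, and (a) follows from Theorem 4.3(ii).

For (b), both $a$ and $b$ maximize $H(w)$. By the two parts of Theorem 4.3, they also maximize $H(w^N)$. Hence
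$$H_a(w^N)=H_b(w^N)\ge w^N\cdot u(\theta^*).$$
Choose $z$ supported on $N$, close to $w^N$, and generic for the restrictions of profiles to $N$. Let $y$ and $y'$ be profiles of $z$-optimal solutions of $\Phi_{X=a}$ and $\Phi_{X=b}$. If $z$ is close enough, these solutions are also $w^N$-optimal in their instances.

On the coordinates in $N$, the gradient of $H_a-H_b$ at $z$ is $y-y'$. By Theorem 4.3(ii), it equals the gradient at $z+(w-w^N)$, which is $v-v'$. Since $y,y'\le0$,
$$\sum_tw_t|v_t-v'_t|\le-w^N\cdot y-w^N\cdot y'\le-2\,w^N\cdot u(\theta^*).\qquad\square$$

### 4.2 The Approximation Scheme

The algorithm computes a fair lottery and tries to replace it by a single solution. If this loses too much, it branches on a few variables that narrow all the atoms responsible for the loss. The use of low-dimensional faces is familiar from multi-budgeted optimization [Grandoni *et al.*, 2014]. Branching until rounding succeeds is also the plan of Bhangale *et al.* [2015]. Here, the progress of the branching comes from locality.

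**Theorem 4.7.** *Let $\Gamma$ be a pointed, cut-free reward or cost language with $\mathrm{CSP}(\Gamma)$ in* P*, and let $0<\varepsilon<1/2$ be rational. Suppose we are given an instance, valuations $w_1,\dots,w_h$, and rational targets $b_j$ such that some solution has $w_j\cdot u\ge b_j$ for all $j$. Then a solution with*
$$w_j\cdot u\ge b_j-2\varepsilon|b_j|\quad\text{for all }j$$
*can be found. On inputs of size $n$, the running time is $n^{O(h^2/\varepsilon)}$ for rewards and $2^{O(h^3/\varepsilon^2)}n^{O(1)}$ for costs.*

*Proof.* Let $\theta^*$ meet the targets, and let $m=|T|$.

**Normalization.** For rewards, discard the valuations with $b_j\le0$; if none remains, any solution will do. Scale the others to $b_j=1$ and cap every weight at $1$. Since profiles are non-negative integer vectors, $\theta^*$ still meets the targets.

For costs, every $b_j$ is non-positive. If $b_j=0$, replace the positive weights of $w_j$ by $2$ and the target by $-1$. The relaxed target then still forces cost zero. Scale the other valuations to $b_j=-1$, and put $\bar w=\sum_jw_j$.

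**The search tree.** Each node is a satisfiable instance $\Psi$ obtained from the input by adding pins. At such a node, put

- for rewards, $w'_j=w_j$ and $\beta_j=1-\varepsilon+\varepsilon\gamma\,w_j\cdot\mu(\Psi)$;
- for costs, $w'_j=w_j+(\varepsilon/h)\bar w$ and $\beta_j=-1-\varepsilon$.

The node is processed as follows.

1. Compute the lexicographically largest maximizer $p$ of $\min_j(w'_j\cdot p-\beta_j)$ over $\mathcal P(\Psi)$. Let $Q$ be the smallest face containing $p$.
2. Find a solution $\theta$ with $u(\theta)\in Q$. If it meets the relaxed targets, return it.
3. Otherwise, choose at most $h$ atoms whose coordinates determine a point of $Q$, and let $X$ list their variables. Create the children $\Psi_{X=a}$, for $a\in\Psi[X]$. There are at most $q^h$ of them.

The point $p$ lies in the relative interior of $Q$. If $Q$ were unbounded, $p$ could be moved within $Q$ in a non-zero, non-negative direction. If $\dim Q>h$, it could be moved both ways along a line on which all $w'_j$ are constant. Either possibility contradicts the choice of $p$. Thus step 3 is well defined, and Lemma 4.6 applies to $Q$ and $X$.

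Each node takes polynomial time, by the equivalence of optimization and separation for rational polyhedra [Grötschel *et al.*, 1988, Chapter 6]. Corollary 4.4 optimizes over $\mathcal P(\Psi)$, since objectives with a negative coordinate are unbounded. This gives step 1. It also gives a separation oracle for the truncated normal cone
$$\{w\ge0\mid\textstyle\sum_tw_t\le1,\ \ w\cdot u(\theta')\le w\cdot p\text{ for all solutions }\theta'\text{ of }\Psi\}.$$
We can therefore compute the linear span of this polytope and a point in its relative interior. That point exposes $Q$, and maximizing it gives step 2. The orthogonal complement of the span is the direction space of $Q$, which gives step 3.

It remains to bound the number of failures of step 2 along the branch whose pins agree with $\theta^*$. We explore the tree to that depth. Write $N=N(X)$ at the node under consideration.

**Rewards.** Mix $u(\theta^*)$, with probability $1-\varepsilon$, and the lottery of Corollary 4.5 for $\Psi$. The resulting point meets every $\beta_j$, so $p$ does too. If step 2 fails, then $w_j\cdot u(\theta)<1-2\varepsilon$ for some $j$. With $\mu=\mu(\Psi)$, Lemma 4.6(a) gives
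$$\sum_{t\in N}w_{j,t}\,\mu_t\ \ge\ w_j\cdot(p-u(\theta))\ >\ \varepsilon\gamma\,(1+w_j\cdot\mu).$$
Consider the potential
$$\Pi_j=1+\sum_tw_{j,t}\,\mu_t\,|\Psi[Y_t]|\ \le\ q\,(1+w_j\cdot\mu).$$
It never increases along a branch. At this failure, $|\Psi[Y_t]|$ decreases for every $t\in N$, so $\Pi_j$ is multiplied by at most $1-\varepsilon\gamma/q$. Each potential starts at no more than $1+qMm$ and never falls below $1$. Hence there are $O((h/\varepsilon)\log(m+2))$ failures.

**Costs.** The point $u(\theta^*)$ meets every $\beta_j$. Since $p\le0$, we get $w_j\cdot p\ge w'_j\cdot p\ge-1-\varepsilon$. A failure therefore implies $\sum_t\bar w_t|p_t-u_t(\theta)|>\varepsilon$.

By linear programming duality, $p$ maximizes some convex combination $w$ of the vectors $w'_j$ over $\mathcal P(\Psi)$. So does every point of $Q$. Moreover, $(\varepsilon/h)\bar w\le w\le2\bar w$. By Lemma 4.6(b),
$$\frac{\varepsilon^2}h<\sum_tw_t|p_t-u_t(\theta)|\le4\sum_{t\in N}\bar w_t|u_t(\theta^*)|.$$
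Each atom is narrowed fewer than $q$ times along the branch, and $\sum_t\bar w_t|u_t(\theta^*)|\le h$. Hence there are at most $4qh^2/\varepsilon^2$ failures.

Since each node has at most $q^h$ children, the running times follow. □

*Proof of Theorem 3.3(1).* Pass to $\Gamma^*$ and test satisfiability. Run the algorithm of Theorem 4.7 with all targets equal to $b$. Try $b=0$ and the numbers $\pm(1+\varepsilon)^i$ covering the range of possible non-zero values. There are polynomially many such numbers. The best solution found has value at least $\mathrm{opt}-O(\varepsilon)|\mathrm{opt}|$. □

Letting the $h$ targets range independently over this grid gives an approximate Pareto set, as in [Papadimitriou and Yannakakis, 2000].

### 4.3 Revisiting Exact Solutions

In the additive model of Greco and Scarcello [2013], a valuation may weight each variable assignment separately. With non-negative weights, this corresponds to a reward language containing all indicators $[x=c]$. In that case, locality yields a recursive product decomposition of the kind found by Bulatov and Marx [2010] for hard constraints.

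**Theorem 4.8.** *Let $\Gamma$ be a reward language containing all indicators $[x=c]$. In case 1 of Theorem 3.3,* LEXMAX-MIN$(\Gamma,h)$ *with integer weights is solvable in pseudo-polynomial time for every fixed $h$. In case 2,* MAX-MIN$(\Gamma,2)$ *is strongly* NP*-hard.*

*Proof.* The language is its own core. In case 2, MAX-MIN$(\Gamma^*,2)$ is strongly NP-hard. Eliminate equalities, and replace each pin by its indicator. Give this indicator, in both valuations, a common weight exceeding $M$ times the previous total weight. This proves hardness.

Consider case 1. Adding all unary relations to $\Gamma^*$ preserves cut-freeness. Indeed, in an expression of a cut, each constraint $x\in S$ can be replaced by a large multiple of $\sum_{c\in S}[x=c]-1$. Also, $B(A)=A$ for every $A=\Phi[X]$: each tuple uniquely maximizes a sum of indicators, and this survives a small perturbation into $K^\circ(A)$. We may assume that $\Phi$ contains all indicator atoms.

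Write $x\sim y$ if $\Phi[x,y]\ne\Phi[x]\times\Phi[y]$. Applying Theorem 4.3(ii) to the indicators of $y$ gives the following, also in the presence of unary constraints:

(†) $x\sim y$ holds if and only if every feasible pin of $x$ shrinks $\Phi[y]$.

Restrict $x$ and $y$ to two values each. By (†), it is impossible that exactly three of the four pairs remain. Hence $\Phi[x,y]$ is a disjoint union of complete bipartite blocks, with at least two blocks if $x\sim y$.

Suppose $x\sim y\sim z$ but $x\not\sim z$. The blocks give two non-trivial partitions of $\Phi[y]$, and each part of one meets each part of the other. Forbid one such intersection as values of $y$. The projection on $(x,z)$ is then no longer a product, yet some value of $x$ is still compatible with every value of $z$. This contradicts (†). So $\sim$ is an equivalence relation on the variables with at least two feasible values.

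Fix a class $C$ and a valuation $w$. Let $F(\alpha,\eta)$ be the value of the substitution that is $\alpha$ on $C$ and $\eta$ elsewhere, with $-\infty$ for non-solutions. We claim that the functions $F(\alpha,\cdot)$, for $\alpha\in\Phi[C]$, differ only by finite additive constants.

Otherwise, choose a violating pair $\alpha,\beta$ at minimum Hamming distance. By minimality, no other tuple of $\Phi[C]$ lies in $\prod_{y\in C}\{\alpha(y),\beta(y)\}$. Pick $x\in C$ with $\alpha(x)\ne\beta(x)$. Given $\eta$, add weight $L$ to its indicators. Add a much larger weight to the indicators of $\alpha$ and $\beta$, so that, in an optimal solution, pinning $x$ to $\alpha(x)$ or $\beta(x)$ forces $\alpha$ or $\beta$ on $C$.

The indicators outside $C$ are not narrowed by $x$. By Theorem 4.3(ii), $H_{\alpha(x)}-H_{\beta(x)}$ is the same as for $L=0$, namely $c=\max F(\alpha,\cdot)-\max F(\beta,\cdot)$. Letting $L\to\infty$ gives $F(\alpha,\eta)=F(\beta,\eta)+c$ for every $\eta$, a contradiction.

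Thus the solutions form a product over the classes, and every valuation is additive over them. We now compute all attainable value vectors, with a witness for each. Fix a solution $\theta_0$. For each class $C$, pin the variables outside $C$ as in $\theta_0$, branch on one variable of $C$, and recurse. Then combine the differences from the value vector of $\theta_0$ by dynamic programming over the classes.

By (†), each call decreases $\max_y|\Phi[y]|$, so the depth is at most $|U|$. If the total weight is $W$, each table has at most $(MW+1)^h$ entries. A LEXMAX-MIN solution is read from the final table. □

The running example shows that the indicators are needed.

**Theorem 4.9.** *With integer weights written in unary,* MAX-MIN$(\Gamma_{\rm split},2)$ *is solvable in time $n^{O(\log n)}$, but not in polynomial time unless* FPT = W[1]. *Under ETH, it is therefore neither polynomial nor* NP*-hard, and it has no fully polynomial approximation scheme.*

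*Proof.* Each valuation is affine in the variables, so each variable has a coefficient vector in $\mathbb Z^2$. These vectors have $n^{O(1)}$ subset sums. Choose an optimal solution with as few variables equal to $1$ as possible. No two different subsets of these variables have the same sum. Otherwise, after removing their intersection, we could raise one to $2$ and lower the other to $0$, preserving feasibility and both values. So only $O(\log n)$ variables equal $1$. Guess them, and assign $0$ or $2$ to the others by dynamic programming.

For the lower bound, take an instance of the W[1]-hard problem Multicolored Independent Set, with non-empty classes $V_1,\dots,V_k$. Use one variable per vertex, and forbid $(1,1)$ on every edge. Let $L=k2^k$, and give each $x\in V_i$ the coefficient $c_x=L+2^{i-1}$. Put
$$b=kL+2^k-1,\qquad S=2\sum_xc_x,\qquad F(\theta)=\sum_xc_x\theta(x).$$
If $F(\theta)=b$, the choice of $L$ forces $\sum_x\theta(x)=k$. There is only one way to write $2^k-1$ as a sum of $k$ powers of two. Hence $F(\theta)=b$ exactly when each class has one variable equal to $1$ and all others equal to $0$.

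The valuations $(S-b)F$ and $b(S-F)$ both reach $b(S-b)$ exactly when $F=b$. So they do so at some solution if and only if there is a multicolored independent set. All weights are at most $2^{O(k)}$ times a polynomial in the size of the graph. A polynomial algorithm would thus imply FPT = W[1], which contradicts ETH. A fully polynomial scheme would give such an algorithm, since the values are polynomially bounded integers. Finally, NP-hardness would put NP in quasi-polynomial time, which also contradicts ETH. □

## 5 Conclusion

We have determined, assuming (H), which finite reward and cost languages admit a MAX-MIN approximation scheme for every fixed number of objectives. The results are summarized in Table 1. For one objective and finite values, Thapper and Živný [2016] showed that maximum cut is the only source of hardness. For fair approximation, once satisfiability is tractable, that role is played by minimum cut.

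| Language | Approximation | Exact, weights in unary | Exact, weights in unary, all indicators available |
|---|---|---|---|
| CSP$(\Gamma^*)$ in P and $\Gamma^*$ cut-free | PTAS for every fixed $h$ [3.3] | can be intermediate under ETH [4.9] | in P for every fixed $h$ [4.8] |
| otherwise | no PTAS for some $h$, under (H) [3.3] | NP-hard for some $h$ [3.3] | NP-hard for $h=2$ [4.8] |

Table 1: The frontier for reward and cost languages.

Assumption (H) is needed only for Theorem 3.5. NP-hardness of any constant additive gap for $\mathrm{dens}^*$ on regular lists would allow P ≠ NP to replace it. Two questions are left open: which languages admit a fully polynomial scheme, and whether Theorem 4.7 extends to instances that combine reward objectives with cost objectives.

## References

[Aissi *et al.*, 2008] H. Aissi, C. Bazgan, and D. Vanderpooten. Complexity of the min–max (regret) versions of min cut problems. *Discrete Optimization*, 5(1):66–73, 2008.

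[Bhangale *et al.*, 2015] A. Bhangale, S. Kopparty, and S. Sachdeva. Simultaneous approximation of constraint satisfaction problems. In *Proc. of ICALP'15*, 2015.

[Bulatov, 2017] A. A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *Proc. of FOCS'17*, pages 319–330, 2017.

[Bulatov and Marx, 2010] A. A. Bulatov and D. Marx. The complexity of global cardinality constraints. *Logical Methods in Computer Science*, 6(4), 2010.

[Bulatov *et al.*, 2005] A. A. Bulatov, P. Jeavons, and A. Krokhin. Classifying the complexity of constraints using finite algebras. *SIAM Journal on Computing*, 34(3):720–742, 2005.

[Cohen *et al.*, 2006] D. A. Cohen, M. C. Cooper, P. Jeavons, and A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170(11):983–1016, 2006.

[Grandoni *et al.*, 2014] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146:525–554, 2014.

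[Greco and Scarcello, 2013] G. Greco and F. Scarcello. Constraint satisfaction and fair multi-objective optimization problems: Foundations, complexity, and islands of tractability. In *Proc. of IJCAI'13*, 2013.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Khot, 2006] S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM Journal on Computing*, 36(4):1025–1071, 2006.

[Kolmogorov *et al.*, 2017] V. Kolmogorov, A. Krokhin, and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing*, 46(3):1087–1110, 2017.

[Kozik and Ochremiak, 2015] M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. In *Proc. of ICALP'15*, 2015.

[Papadimitriou and Yannakakis, 2000] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. of FOCS'00*, pages 86–92, 2000.

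[Thapper and Živný, 2016] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.

[Zhuk, 2020] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5), 2020.
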